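# How many random partitions does sparse canonical correlation analysis need? The worst-case threshold and exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical correlation analysis (CCA) needs two sets of variables, whereas an expression study supplies one. Wang et al. (2015) therefore keep a random fraction $s$ of the $p$ genes, split them at random, and repeat. We determine the worst-case performance of this search for a given correlation matrix and exact CCA with at most $k$ nonzero weights, where $k\to\infty$ and $k=o(p)$. If the best partition has canonical correlation $\rho^*$, a bounded number of random partitions reaches
$$r_s=\frac{s\rho^*}{1+\sqrt{1-s(2-s)\rho^{*2}}}$$
with probability at least one half. Each fixed target in $(r_s,\rho^*]$ takes $\exp\{k\Lambda+o(k)\}$ partitions in the worst case, and we identify the exponent $\Lambda>0$. The lower bound covers every scheme that keeps at most a fraction $s$ of the genes and chooses partitions without seeing the data. As a consequence, correlations of order $1/p$ among noise genes can reverse the ranking given by averaged CCA weights. When the partition may depend on the data, and there is no sparsity or subsampling, the smallest additive loss in Fisher's $z$ that randomized polynomial time can guarantee is $\log(\pi/2)$, up to an arbitrarily small error, unless NP = RP.

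## 1. Introduction

The genes of a pathway can satisfy a strong linear relationship even when all their pairwise correlations are weak. CCA [Hotelling (1936)] and its sparse versions [Witten, Tibshirani and Hastie (2009)] look for such relationships between two sets of variables. Their statistical and computational limits have been studied when the two sets are given [Gao, Ma and Zhou (2017)]. In a gene network, however, the division into two sets is itself unknown.

Wang et al. (2015) proposed to subsample the genes, partition them at random, run sparse CCA and average the absolute weights. Their Proposition 2.1 treats ordinary CCA, without subsampling, for one pathway among uncorrelated genes. It shows that the averaged weights separate the pathway from the noise as the sample size and the number of partitions tend to infinity. This leaves open how many partitions are needed and whether other partitions would do better.

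Several earlier ideas bear on these questions. Decoupling shows that a random split preserves a fixed fraction of an off-diagonal quadratic form on average [Bourgain and Tzafriri (1987)]. Averaging over sign changes is a classical way to compare a quadratic form with its diagonal [Wermer (1954)], and it essentially gives our guarantee at the threshold when $s=1$. Khot and Naor (2008) use the fact that one of many random sign vectors is slightly aligned with an optimal one. To our knowledge, neither the sharp threshold under subsampling nor the cost of exceeding the threshold has been determined before.

In this paper we find both. The main step compares an arbitrary correlation matrix with a two-parameter example. We show that for every matrix there is an example of the same strength that is at least as hard, on the exponential scale, at every target. Random partitioning turns out to have the best exponent among all schemes that ignore the data. We also bound what schemes that use the data can gain, building on Briët, Regev and Saket (2017), Bhattiprolu et al. (2018) and Tselishchev (2025).

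Section 2 presents the example and defines the exponent. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary information at the end.

## 2. Methods

### 2.1. A motivating example

Let $K$ be a pathway of $k$ genes, with $k$ even. Let $x$ equal $k^{-1/2}$ on $K$. Let $y$ equal $k^{-1/2}$ on one half of $K$ and $-k^{-1/2}$ on the other. Both vectors vanish outside $K$. For $0<G\le 1\le F$, consider the covariance matrix
$$\Sigma_{F,G}=I+(F-1)xx^T-(1-G)yy^T. \tag{2.1}$$
The pathway genes share a common factor, and the total expression of one half tracks that of the other. Rescaling (2.1) to a correlation matrix changes no canonical correlation.

The partition that separates the two halves exploits both features, and its canonical correlation $\rho$ satisfies $(1+\rho)/(1-\rho)=F/G$. A typical partition can use only one feature at a time, which gives about $\max(F,1/G)$. For $F=3$ and $G=1/3$, the correlation drops from $0.8$ to about $0.5$.

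### 2.2. Review of sparse CCA with subsampling and random partition

Let $\Sigma$ be a positive definite $p\times p$ correlation matrix. A *partition* is a vector $\xi\in\{+1,-1,0\}^p$, where $0$ marks a discarded gene. Define
$$\rho(\xi)=\max_{a,b}\frac{a^T\Sigma b}{\sqrt{a^T\Sigma a\;b^T\Sigma b}},\qquad z(\xi)=\operatorname{artanh}\rho(\xi).$$
Here $a$ and $b$ are nonzero, are supported on $\{\xi_i=+1\}$ and $\{\xi_i=-1\}$, respectively, and have at most $k$ nonzero entries in total. We set $\rho(\xi)=0$ if either side is empty. The *strength* of $\Sigma$ is $\rho^*=\max_\xi\rho(\xi)$, and $t=\operatorname{artanh}\rho^*$.

Fix a subsampling level $s\in(0,1]$. A *random partition* is uniform among those with $sp/2$ genes on each side. It is one pass through steps (ii) and (iii) of Wang et al. (2015). Each label has law
$$q=(q_+,q_-,q_0)=(s/2,\ s/2,\ 1-s).$$
Let $\lambda$ be the smallest positive entry of $q$. Except in Section 3.3, we assume that $sp/2$ is an integer, $k$ is even and $2\le k\le\lambda p/2$. The positive constants $c$ and $C$ depend only on $s$.

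### 2.3. The exponent

Fix a target $r\in(0,\rho^*]$, and put $z=\operatorname{artanh}r$ and $\mu=e^{2z}$. Let $\Phi(\sigma,m)$ be the largest eigenvalue of
$$\begin{pmatrix}(F-1)\sigma & m\sqrt{\mu(F-1)(1-G)}\\ m\sqrt{\mu(F-1)(1-G)} & \mu(1-G)\sigma\end{pmatrix}.$$
Let $\mathcal S(F,G)$ be the set of probability vectors $\nu=(\nu_+,\nu_-,\nu_0)$ such that
$$\Phi(\nu_++\nu_-,\ \nu_+-\nu_-)\ge\mu-1.$$
In the example, $\nu$ records the fractions of pathway genes that are placed correctly, placed wrongly and discarded. Define
$$\Lambda=\Lambda_s(\rho^*,r)=\sup_{\substack{G\le1\le F\\ F/G=e^{2t}}}\ \min_{\nu\in\mathcal S(F,G)}\operatorname{KL}(\nu\,\|\,q). \tag{2.2}$$
The set $\mathcal S(F,G)$ is compact. It contains $(1,0,0)$ because $F\ge\mu G$, so $\Lambda$ is finite.

Write $d(\cdot\|\cdot)$ for the Kullback–Leibler divergence between two Bernoulli laws.

**Proposition 2.1.** *Let $0<r\le\rho^*<1$.*

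(i) *$\Lambda=0$ if and only if*
$$r\le r_s:=\frac{s\rho^*}{1+\sqrt{1-s(2-s)\rho^{*2}}}.$$

(ii) *If $s=1$, the threshold is $z=t/2$. Above it,*
$$\Lambda=d\Big(\frac{1+m}{2}\,\Big\|\,\frac12\Big),\qquad m=\frac{\sinh(z-t/2)}{\sinh(t/2)}.$$

(iii) *If $s<1$ and $r>s/(2-s)$, then $\Lambda\ge d\big(2r/(1+r)\,\|\,s\big)>0$, whatever the value of $\rho^*$.*

## 3. Results

### 3.1. The number of partitions

**Theorem 3.1.** *Let $0<r\le\rho^*<1$, and let $\mathcal C$ be the class of positive definite correlation matrices of strength $\rho^*$.*

(a) *If $r\le r_s$, then for every $\Sigma\in\mathcal C$ a random partition satisfies $P(\rho(\xi)\ge r)\ge c$.*

(b) *For every $\Sigma\in\mathcal C$, a random partition satisfies*
$$P(\rho(\xi)\ge r)\ge\exp\{-k\Lambda-C\sqrt{k\log k}-Ck^2/p\}.$$

(c) *Let $\xi^1,\dots,\xi^N$ be partitions that each keep at most $sp$ genes, with any joint law that does not depend on $\Sigma$. Then*
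$$\inf_{\Sigma\in\mathcal C}P\Big(\max_{j\le N}\rho(\xi^j)\ge r\Big)\le N(k+1)^2\exp\{-k\Lambda+k^2/p\}.$$
*This holds even if the infimum is restricted to the examples (2.1) and the sparsity constraint is removed.*

Let $N^*$ be the least $N$ for which some scheme as in (c) reaches $r$ with probability at least $1/2$ for every $\Sigma\in\mathcal C$. For fixed $s$, $\rho^*$ and $r$, parts (b) and (c) give
$$\frac{\log N^*}{k}\longrightarrow\Lambda_s(\rho^*,r)\qquad\text{as }k\to\infty,\ k=o(p).$$
Independent random partitions attain this limit. Table 1 lists the thresholds beyond which the cost is exponential.

*Table 1. The threshold $r_s$.*

| | $\rho^*=0.5$ | $\rho^*=0.8$ | $\rho^*=0.95$ | $\rho^*\to1$ |
|---|---|---|---|---|
| $s=1$ | 0.268 | 0.500 | 0.724 | 1 |
| $s=0.7$ | 0.186 | 0.340 | 0.467 | 0.538 |
| $s=0.5$ | 0.131 | 0.232 | 0.303 | 0.333 |

We add three remarks.

1. Part (c) bounds the correlation of every pair of weight vectors. No choice of penalty or optimizer can evade it.
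2. Parts (a) and (b) assume nothing about independence between pathways or about the noise genes.
3. Subsampling imposes a ceiling. At the 70% level used by Wang et al. (2015), subexponentially many partitions cannot guarantee any fixed correlation above $7/13$, however close $\rho^*$ is to one.

The implementation of Wang et al. (2015) replaces the within-set covariance matrices by identities. To cover this variant, let $\beta(\xi)$ be the maximum of $a^T\Sigma b$ over $\|a\|_2,\|b\|_2\le1$, with the same constraints on supports as before. Let $\beta^*=\max_\xi\beta(\xi)$.

**Proposition 3.2.** *Fix $\theta\in(0,1]$, and let $k\to\infty$ with $k=o(p)$. For a random partition, the infimum of $P(\beta(\xi)\ge\theta\beta^*)$ over correlation matrices with $\beta^*>0$ is at least $c$ if $\theta\le s/2$. If $\theta>s/2$, it equals $\exp\{-k\,d(\theta\,\|\,s/2)+o(k)\}$.*

### 3.2. Application to the averaged gene weights

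We now ask how far the assumption of uncorrelated noise in Proposition 2.1 of Wang et al. (2015) can be relaxed. Let $\Sigma=\Sigma_K\oplus\Sigma_0$. The pathway block $\Sigma_K$ has size $k$ and strength $\rho^*$. The other $p-k$ genes have common pairwise correlation $\gamma/p$.

Run ordinary CCA on $\Sigma$ with a random partition, normalize both canonical variates to unit variance, and break ties arbitrarily. Let $\bar c_i$ be the expected absolute weight of gene $i$, counting zero when it is discarded. This is the population version of their averaged weight with infinitely many partitions.

**Corollary 3.3.** *Fix $\gamma>0$ and $\rho^*\in(0,1)$. Let $k\to\infty$ with $k=o(p)$ and $\log p=o(k)$.*

(i) *If $s\gamma/(2+s\gamma)<r_s$, then for large $k$ and every $\Sigma_K$ of strength $\rho^*$, all nonzero weights fall in $K$ with probability at least $c$.*

(ii) *If $s\gamma/(2+s\gamma)>r_s$, there are blocks $\Sigma_K$ of strength $\rho^*$ for which*
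$$\frac{\max_{i\in K}\bar c_i}{\min_{j\notin K}\bar c_j}\longrightarrow0.$$

For example, take $s=1$, $\rho^*=0.8$ and $\gamma=3$. The noise genes have canonical correlation only $0.6+o(1)$, yet each of them can outrank every pathway gene. If $s<1$ and $\gamma\ge1/(1-s)$, case (ii) applies to every fixed $\rho^*<1$.

### 3.3. Partitions chosen from the data

Here there is no subsampling or sparsity constraint, and the two sides may differ in size. The input is a rational positive definite covariance matrix, and $z^*=\max_\xi z(\xi)$.

**Theorem 3.4.** *Fix $\delta>0$.*

(a) *For every fixed $t>0$ with $e^t$ rational, it is NP-hard to distinguish $z^*=t$ from*
$$z^*\le\frac t2+\operatorname{arsinh}\Big(\frac2\pi\sinh\frac t2\Big)+\delta. \tag{3.1}$$
*Here $\delta$ is taken small enough that the two cases are disjoint.*

(b) *A randomized polynomial-time algorithm finds, with probability at least $2/3$, a partition with $z(\xi)\ge z^*-\log(\pi/2)-\delta$.*

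As $t\to\infty$, the right side of (3.1) is $t-\log(\pi/2)+\delta+o(1)$. Hence the constant $\log(\pi/2)$ cannot be lowered unless NP = RP. The bound (3.1) is the curve of Proposition 2.1(ii) at $m=2/\pi$, where the exponent is about $0.219$.

Part (b) is an algorithmic form of an argument of Tselishchev (2025), who also suggests using Gaussian variables in it. We include it to show that (a) is sharp for large $t$.

## 4. Discussion

Among schemes that ignore the data, random partitioning has the optimal worst-case exponent. It reaches $r_s$ with a bounded number of draws, and every fixed improvement has exponential cost. A substantial gain therefore has to come from keeping more genes or from letting the data guide the partition.

These are worst-case statements about a given matrix, and they do not address sampling error. The guarantees assume exact optimization under a bound on the number of nonzero weights. We do not prove them for an $L_1$ penalty or for the NIPALS iteration. The constants are not optimized, and the error terms are not negligible for pathways of 15 genes. At fixed $t$, the best polynomial-time guarantee remains open.

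## Supplementary information

Products of vectors, such as $\xi h$, are taken coordinatewise.

### S.1. Three lemmas

**Lemma S.1.** *For a partition that keeps at least one gene,*
$$e^{2z(\xi)}=\max_h\frac{(\xi h)^T\Sigma(\xi h)}{h^T\Sigma h},$$
*where $h\ne0$ is supported on the kept genes and has at most $k$ nonzero entries.*

*Proof.* Write $h=a-b$, with $a$ and $b$ supported on the two sides, so that $\xi h=a+b$. The ratio equals $(1+v)/(1-v)$, where $v=2a^T\Sigma b/(a^T\Sigma a+b^T\Sigma b)$. The arithmetic–geometric mean inequality gives $v\le\rho(\xi)$. Equality holds for an optimal pair scaled to equal variances. If one side is empty, both sides of the identity equal one. ∎

In particular, (2.1) has $e^{2t}=F/G$. Its condition number is an upper bound, and $h=y$, $\xi=\operatorname{sign}(y)$ attains it.

The next lemma combines a fourth-moment argument, as in Alon, Gutin and Krivelevich (2004), with the usual change of measure from large deviation theory [Dembo and Zeitouni (1998)]. We use the following form of hypercontractivity [O'Donnell (2014), Theorem 10.21]. Suppose $Y$ is a sum of functions of at most two coordinates of a finite product space, and every coordinate outcome has probability at least $\omega$. Then
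$$EY^4\le81\,\omega^{-2}(EY^2)^2. \tag{S.1}$$

**Lemma S.2.** *Fix a set $K$ of $k$ genes and signs $\varepsilon\in\{\pm1\}^K$. Put $\zeta_i=\varepsilon_i\xi_i$ for $i\in K$. Let $\nu\ll q$ have smallest positive mass $\omega$. Let $h_i=u(\zeta_i)g_i$, where $g\in\mathbb R^K$ is nonzero and $u$ is not $\nu$-almost surely zero.*

*Suppose $Q(\zeta)$ is a sum of functions of at most two coordinates, vanishes when $h=0$, and has nonnegative mean under $\nu^K$. For a random partition, the event $\mathcal E=\{Q\ge0,\ h\ne0\}$ satisfies:*

(i) *$P(\mathcal E)\ge c$ if $\nu=q$;*

(ii) *$P(\mathcal E)\ge\exp\{-k\operatorname{KL}(\nu\|q)-C\sqrt{k\log k}-Ck^2/p\}$ if $\omega\ge1/k$.*

*Proof. Step 1: we show that $\nu^K(\mathcal E)\ge\omega^2/324$.* If $Q$ is almost surely constant, then $\nu^K(\mathcal E)=\nu^K(h\ne0)\ge\omega$. Otherwise let $Y=Q-EQ$. Hölder's inequality and (S.1) give
$$(E|Y|)^2\ge\frac{(EY^2)^3}{EY^4}\ge\frac{\omega^2}{81}EY^2.$$
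Also $(E|Y|/2)^2=(EY_+)^2\le EY^2\cdot\nu^K(Y>0)$. Thus $\nu^K(Y>0)\ge\omega^2/324$. On this event $Q>0$, so $h\ne0$.

*Step 2: comparison with independent labels.* A random partition has law $q^p$ conditioned on the label counts being $pq_j$. Let $w$ be a pattern on $K$ with counts $k_j$, where $j$ ranges over the support of $q$. Then $P(\xi_K=w)/q^K(w)$ is a ratio of two multinomial probabilities. The numerator has $p-k$ trials and counts $pq_j-k_j\ge1$. The denominator has $p$ trials and counts $pq_j$.

Stirling's formula, the inequality $\operatorname{KL}\le\chi^2$ and the bound $k\le p/4$ give
$$\frac{P(\xi_K=w)}{q^K(w)}\ge e^{-1/3}\sqrt{1-k/p}\;e^{-W}\ge\tfrac12e^{-W},\qquad W=\sum_j\frac{(k_j-kq_j)^2}{q_j(p-k)}. \tag{S.2}$$
We always have $W\le2k^2/(\lambda p)$. Under $q^K$ we have $EW\le2k/(p-k)\le1$, and $\zeta$ also has law $q^K$.

If $\nu=q$, Step 1 and Markov's inequality show that $\mathcal E\cap\{W\le648/\lambda^2\}$ has $q^K$-probability at least $\lambda^2/648$. Together with (S.2), this proves (i).

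*Step 3: change of measure.* Let $\ell=\log(\nu/q)$ on the support of $\nu$. Then $\ell\le\log(1/\lambda)$, $E_\nu\ell=\operatorname{KL}(\nu\|q)$ and $E_\nu\ell^2\le C$. By the one-sided Bernstein inequality,
$$\sum_{i\in K}\ell(\zeta_i)\le k\operatorname{KL}(\nu\|q)+C\sqrt{k\log k}$$
outside a set of $\nu^K$-probability $1/(648k^2)$. Since $\omega\ge1/k$, Step 1 gives
$$q^K(\mathcal E)\ge\frac1{648k^2}\exp\{-k\operatorname{KL}(\nu\|q)-C\sqrt{k\log k}\}.$$
Now (S.2) proves (ii). ∎

**Lemma S.3.** *Fix a partition $\xi$ that keeps exactly $sp$ genes. Choose $K$ and its two halves uniformly at random. Let $\hat\nu$ be the empirical law of $\xi_i\operatorname{sign}(y_i)$ over $i\in K$. For every set $\mathcal S$ of probability vectors,*
$$P(\hat\nu\in\mathcal S)\le(k+1)^2\exp\Big\{-k\inf_{\nu\in\mathcal S}\operatorname{KL}(\nu\|q)+k^2/p\Big\}.$$
*The same bound holds for fixed $K$ and halves and a random partition.*

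*Proof.* First draw $k$ genes with replacement, and assign the first $k/2$ to the positive half. The resulting labels $\zeta_1,\dots,\zeta_k$ are independent, and the average of their laws is $q$.

Only types $\nu\ll q$ can occur. On $\{\hat\nu=\nu\}$, the product $\prod_i(\nu/q)(\zeta_i)$ equals $e^{k\operatorname{KL}(\nu\|q)}$. By independence and the arithmetic–geometric mean inequality, its expectation is at most
$$\Big(\frac1k\sum_iE(\nu/q)(\zeta_i)\Big)^k=1.$$
Hence $P(\hat\nu=\nu)\le e^{-k\operatorname{KL}(\nu\|q)}$. There are at most $(k+1)^2$ types.

Now condition on the genes being distinct, an event of probability $\prod_{j<k}(1-j/p)\ge e^{-k^2/p}$. This gives the bound. The last assertion follows from permutation symmetry. ∎

### S.2. Proof of Proposition 2.1

(i) We have $\Lambda>0$ exactly when $q\notin\mathcal S(F,G)$ for some pair allowed in (2.2). Since $\Phi(s,0)=s\max\{F-1,\mu(1-G)\}$, this means
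$$F<F_0:=\frac{\mu-1+s}{s}\quad\text{and}\quad G>G_0:=\frac{\mu^{-1}-1+s}{s}.$$
As $G_0<1<F_0$, such a pair exists if and only if $e^{2t}G_0<F_0$. Substituting $\mu=(1+r)/(1-r)$ and $e^{2t}=(1+\rho^*)/(1-\rho^*)$ turns this into
$$(2-s)\rho^*r^2-2r+s\rho^*<0.$$
This quadratic is positive at $0$ and negative at $1$, and its smaller root is $r_s$.

(ii) When $s=1$, finite divergence forces $\nu_0=0$. With $m=\nu_+-\nu_-$, the divergence is $d((1+|m|)/2\,\|\,1/2)$. Write $F=e^{2u}$ and $G=e^{-2v}$, where $u,v\ge0$ and $u+v=t$.

If $z\le\max(u,v)$, then $m=0$ is feasible. This always happens when $z\le t/2$. Otherwise $u,v>0$, and both diagonal entries of the matrix defining $\Phi(1,m)$ are less than $\mu-1$. In that case $\Phi(1,m)\ge\mu-1$ is equivalent to
$$m^2\ge\frac{(\mu-F)(\mu G-1)}{\mu(F-1)(1-G)}=\frac{\sinh(z-u)\sinh(z-v)}{\sinh u\,\sinh v}=\frac{\cosh(2z-t)-\cosh(u-v)}{\cosh t-\cosh(u-v)}. \tag{S.3}$$
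Since $0<2z-t\le t$, the last expression is nonincreasing in $\cosh(u-v)$. It is therefore largest at $u=v=t/2$, which gives the formula.

(iii) Take $F=1$. Every $\nu\in\mathcal S(1,G)$ has $\nu_++\nu_-\ge1-1/\mu=2r/(1+r)>s$. Merging the labels $+1$ and $-1$ cannot increase the divergence, and the bound follows. ∎

### S.3. Proof of Theorem 3.1

*Parts (a) and (b).* By Lemma S.1, there are a set $K$ of $k$ genes, signs $\varepsilon$ on $K$ and a unit vector $g$ supported on $K$ such that, with $f=\varepsilon g$,
$$F:=f^T\Sigma f,\qquad G:=g^T\Sigma g,\qquad F/G=e^{2t}.$$
For any signs $\eta$ on $K$, apply Lemma S.1 to the pairs $(g,\eta g)$ and $(\eta g,f)$. This gives $G\le(\eta g)^T\Sigma(\eta g)\le F$. The middle term has average one over uniform $\eta$. Hence $G\le1\le F$, and $(F,G)$ is allowed in (2.2).

Let $\nu\in\mathcal S(F,G)$, and put $\sigma=\nu_++\nu_-$ and $m=\nu_+-\nu_-$. Let $\zeta_i=\varepsilon_i\xi_i$, $i\in K$, be independent with law $\nu$. For a function $u$ with $u(0)=0$, define $h_i=u(\zeta_i)g_i$ on $K$ and $h_i=0$ elsewhere. Then $h$ is supported on kept genes, and $(\xi h)_i=\zeta_iu(\zeta_i)f_i$.

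Write $\zeta$ for a single label. Separating diagonal from off-diagonal terms gives
$$E\,h^T\Sigma h=Eu^2-(1-G)(E|\zeta|u)^2,$$
$$E\,(\xi h)^T\Sigma(\xi h)=Eu^2+(F-1)(E\zeta u)^2.$$
Thus $Q=(\xi h)^T\Sigma(\xi h)-\mu\,h^T\Sigma h$ has mean
$$EQ=(F-1)(E\zeta u)^2+\mu(1-G)(E|\zeta|u)^2-(\mu-1)Eu^2. \tag{S.4}$$
This depends on $\Sigma$ only through $F$ and $G$.

The functions $\sqrt{F-1}\,\zeta$ and $\sqrt{\mu(1-G)}\,|\zeta|$ have as their Gram matrix in $L^2(\nu)$ the matrix defining $\Phi(\sigma,m)$. Since $\Phi(\sigma,m)\ge\mu-1>0$, some $u$ in their span with $Eu^2=1$ makes the first two terms of (S.4) sum to $\Phi(\sigma,m)$. This $u$ vanishes at $0$ and gives $EQ\ge0$. By Lemma S.1, the event $\{Q\ge0,\ h\ne0\}$ implies $\rho(\xi)\ge r$.

If $r\le r_s$, then $q\in\mathcal S(F,G)$ by Proposition 2.1(i). Lemma S.2(i) proves (a).

For (b), choose $\nu\in\mathcal S(F,G)$ with $\operatorname{KL}(\nu\|q)\le\Lambda$. By symmetry we may assume $\nu_+\ge\nu_-$. Round $\nu_-$ and $\nu_0$ down to multiples of $1/k$, and give the removed mass to $\nu_+$. Neither $\sigma$ nor $m\ge0$ decreases. The largest eigenvalue of a nonnegative matrix is monotone in its entries, so the rounded law is still in $\mathcal S(F,G)$. Its positive masses are at least $1/k$, and its divergence is at most $\Lambda+C(\log k)/k$. Lemma S.2(ii) proves (b).

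*Part (c).* Keeping more genes cannot decrease $\rho(\xi)$, so assume that each partition keeps exactly $sp$ genes. Take $\Sigma=\Sigma_{F,G}$ for any pair allowed in (2.2). Define $\hat\nu$ as in Lemma S.3, and put $\hat\sigma=\hat\nu_++\hat\nu_-$ and $\hat m=\hat\nu_+-\hat\nu_-$.

The vectors $\xi x$ and $|\xi|y$ have squared norms $\hat\sigma$ and inner product $\hat m$. Hence every $h$ supported on the kept genes, sparse or not, satisfies
$$\begin{aligned}(\xi h)^T\Sigma(\xi h)-\mu h^T\Sigma h&\le(F-1)\langle\xi x,h\rangle^2+\mu(1-G)\langle|\xi|y,h\rangle^2-(\mu-1)\|h\|^2\\&\le\{\Phi(\hat\sigma,\hat m)-(\mu-1)\}\|h\|^2.\end{aligned} \tag{S.5}$$
By Lemma S.1, $\rho(\xi)\ge r$ forces $\hat\nu\in\mathcal S(F,G)$.

Place $K$ and its halves at random, independently of the $N$ partitions. By Lemma S.3 and a union bound, the probability that some partition reaches $r$ is at most
$$N(k+1)^2\exp\Big\{-k\min_{\nu\in\mathcal S(F,G)}\operatorname{KL}(\nu\|q)+k^2/p\Big\}.$$
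Some fixed placement satisfies the same bound. Optimizing over $(F,G)$ proves (c). ∎

### S.4. Proof of Proposition 3.2

Let the unit vectors $a$ and $b$ attain $\beta^*$. Choose $K$ containing their supports, and signs $\varepsilon$ equal to $+1$ on the support of $a$ and $-1$ on that of $b$. Let $T=\{i\in K:\xi_i=\varepsilon_i\}$, and write $a_T,b_T$ for the restrictions to $T$. Put
$$h=a_T-b_T,\qquad Q=2a_T^T\Sigma b_T-\theta\beta^*(\|a_T\|^2+\|b_T\|^2).$$
The event $\{Q\ge0,\ h\ne0\}$ implies $\beta(\xi)\ge\theta\beta^*$. Under $\nu^K$ we have $EQ=2\beta^*\nu_+(\nu_+-\theta)$.

If $\theta\le s/2$, apply Lemma S.2(i). Otherwise take $\nu_+=\theta$ and divide the remaining mass in proportion to $q$, so that $\operatorname{KL}(\nu\|q)=d(\theta\,\|\,s/2)$. Round as in Section S.3 and apply Lemma S.2(ii).

For the converse, take (2.1) with $F=3/2$ and $G=1/2$. It has unit diagonal, and separating its two halves gives $\beta^*\ge1/2$. For any feasible $a$ and $b$, put $h=a-b$. As in (S.5),
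$$4a^T\Sigma b\le\tfrac12\big(\langle\xi x,h\rangle^2+\langle|\xi|y,h\rangle^2\big)\le\hat\sigma+|\hat m|=2\max(\hat\nu_+,\hat\nu_-).$$
So $\beta(\xi)\ge\theta\beta^*$ forces $\max(\hat\nu_+,\hat\nu_-)\ge\theta$. For $\theta>s/2$ this implies $\operatorname{KL}(\hat\nu\|q)\ge d(\theta\,\|\,s/2)$, and Lemma S.3 applies. ∎

### S.5. Proof of Corollary 3.3

The whitened cross-covariance matrix is the direct sum of a pathway block and a noise block. If one block has the strictly larger leading singular value, all the weight falls in that block.

Let $n_+,n_-\in[sp/2-k,\ sp/2]$ count the noise genes on the two sides. The noise block has rank one, and its canonical correlation is
$$\frac{(\gamma/p)\sqrt{n_+n_-}}{\sqrt{\{1+(n_+-1)\gamma/p\}\{1+(n_--1)\gamma/p\}}}.$$
This tends to $r_0=s\gamma/(2+s\gamma)$, uniformly over the random partitions. The canonical weights of the noise block are constant on each side. They are at least $1/p$ in absolute value, because a sum of at most $p$ standardized variables has variance at most $p^2$.

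For (i), apply Theorem 3.1(a) to $\Sigma_K\oplus I$ with $r=r_s>r_0$.

For (ii), fix $r$ with $r_s<r<\min(r_0,\rho^*)$. By Proposition 2.1(i) and Theorem 3.1(c), there are $\kappa>0$ and pathway blocks of the form (2.1) that reach $r$ with probability at most $e^{-\kappa k}$ for large $k$. Outside that event, the noise block takes all the weight.

The pathway correlation matrix has condition number $e^{2t}$, so its smallest eigenvalue is at least $e^{-2t}$. Every pathway weight is therefore at most $e^t$. For $i\in K$ and $j\notin K$,
$$\bar c_i\le e^{t-\kappa k},\qquad\bar c_j\ge(s-e^{-\kappa k})/p.$$
The claim follows because $\log p=o(k)$. ∎

### S.6. Proof of Theorem 3.4

*Part (a).* We use Theorem 3.1 of Bhattiprolu et al. (2018), which adapts Briët, Regev and Saket (2017). For every $\eta>0$, it gives a polynomial-time map from 3-CNF formulas to rational symmetric $n\times n$ matrices $A$ with two properties:

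- If the formula is satisfiable, then $Av=v$ for some $v\in\{\pm1\}^n$.
- If it is not, then $\|Av\|_1\le(\sqrt{2/\pi}+\eta)\sqrt n\,\|v\|_2$ for all $v$.

Let $V=\{(v,-v):Av=v\}\subset\mathbb R^{2n}$. Let $P$ be the orthogonal projection onto $V$, and let $J$ be the projection onto the constant vectors. Both can be computed exactly in polynomial time, and $PJ=0$. Set
$$P_1=P\otimes J,\qquad P_2=J\otimes P,\qquad\Sigma=I+(e^t-1)P_1-(1-e^{-t})P_2.$$
The spectrum of $\Sigma$ lies in $[e^{-t},e^t]$, so $z^*\le t$.

Suppose the formula is satisfiable. Then $V$ contains a sign vector $v$. Take $h=\mathbf 1\otimes v$ and $\xi=v\otimes v$, so that $\xi h=v\otimes\mathbf 1$. Lemma S.1 gives $z(\xi)=t$.

Suppose it is not satisfiable, and put $m=(\sqrt{2/\pi}+\eta)^2$. For any signs $\xi$ and unit vectors $v,w\in V$,
$$\frac1{2n}\sum_{i,j}\xi_{ij}v_iw_j\le\frac{\|v\|_1\|w\|_1}{2n}\le m.$$
Thus $\|P_1\operatorname{diag}(\xi)P_2\|\le m$.

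Take $F=e^t$, $G=e^{-t}$ and $\mu=e^{2z(\xi)}$. The norm of a block matrix is at most the norm of the matrix of its block norms. Applying this to the block Gram matrix of $\sqrt{F-1}\,P_1\operatorname{diag}(\xi)$ and $\sqrt{\mu(1-G)}\,P_2$ gives
$$(F-1)\|P_1(\xi h)\|^2+\mu(1-G)\|P_2h\|^2\le\Phi(1,m)\|h\|^2.$$
As in (S.5), it follows that $\Phi(1,m)\ge\mu-1$. By (S.3), either $z(\xi)\le t/2$ or $\sinh(z(\xi)-t/2)\le m\sinh(t/2)$. A sufficiently small $\eta$ gives (3.1).

*Part (b).* By Lemma S.1 and duality of norms,
$$e^{z(\xi)}=\max_{w,h\ne0}\frac{\sum_i\xi_iw_ih_i}{\sqrt{w^T\Sigma^{-1}w\;h^T\Sigma h}}.$$
Consider maximizing $\sum_i\sqrt{W_{ii}H_{ii}}$ over positive semidefinite $W$ and $H$ with $\operatorname{tr}(\Sigma^{-1}W)\le1$ and $\operatorname{tr}(\Sigma H)\le1$. This is a semidefinite program, and rank-one choices show that its value is at least $e^{z^*}$. For a small fixed $\eta>0$, compute a feasible pair with value at least $(1-\eta)e^{z^*}$.

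Draw independent $w\sim N(0,W)$ and $h\sim N(0,H)$. Set $\xi_i=\operatorname{sign}(w_ih_i)$, with $\operatorname{sign}(0)=1$. Let
$$U=\sum_i|w_ih_i|,\qquad R=\sqrt{w^T\Sigma^{-1}w\;h^T\Sigma h}.$$
Then $U\le e^{z(\xi)}R$, $ER^2\le1$ and $EU\ge(2/\pi-\eta)e^{z^*}$.

Let $\mathcal G$ be the event $e^{z(\xi)}>(2/\pi-2\eta)e^{z^*}$. By the Cauchy–Schwarz inequality,
$$EU\le(2/\pi-2\eta)e^{z^*}+e^{z^*}\sqrt{P(\mathcal G)}.$$
Hence $P(\mathcal G)\ge\eta^2$. Choose $\eta$ small in terms of $\delta$, draw $\lceil2\eta^{-2}\rceil$ partitions, and return the best one. ∎
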